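# A short proof of the subdifferential chain rule for vector-valued convex operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Stengl compute the subdifferential of $f+g\circ S$ in Banach spaces under a core-type constraint qualification. Here $f$ and $g$ are proper, convex and lower semi-continuous, $g$ is isotone with respect to a closed convex cone $K$, and $S$ is $K$-convex and either demi-continuous or locally bounded. We give one short proof for both cases. It uses the linear open mapping theorem once and the separation theorem once, and it needs no conjugates, value functions or earlier calculus rules. An application to solution operators of generalized equations is included.

*Key words and phrases.* $K$-convexity, subdifferential, chain rule, constraint qualification, open mapping theorem.

## 1 Introduction

Eliminating the state from an optimal control problem often leaves an objective of the form $f+g\circ S$, where $S$ maps controls to states. Hintermüller and Stengl [HS20] show that several non-linear equations and variational inequalities have solution operators that are convex with respect to a cone $K$. For convex $f$ and convex, $K$-isotone $g$, the reduced objective is then convex. Their general theory culminates in the formula

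$$\partial(f+g\circ S)(u)=\partial f(u)+\bigcup_{y^*\in\partial g(S(u))}\partial\langle y^*,S(\cdot)\rangle(u). \tag{1}$$

It is proved in [HS20, Theorem 18] for Banach spaces, proper lower semi-continuous $f$ and $g$, and demi-continuous $S$, under the constraint qualification

$$0\in\operatorname{core}\big(\operatorname{dom}(g)-S(\operatorname{dom}(f))\big). \tag{CQ}$$

This is the theorem we reprove. A variant for locally bounded $S$, with a second qualification and a separate proof, is [HS20, Theorem 16]. Our argument covers both, since it only needs the $K$-epigraph of $S$ to be closed.

Formulas of this kind are older. They go back at least to Combari, Laghdir and Thibault [CLT94]; see also [Zal02, Section 2.8], and [BGW08, Bot10] for operators with closed $K$-epigraph. We claim novelty only for the proof, not for the formula or its hypotheses.

The established proofs in Banach spaces rest on perturbation duality [Roc74, Zal02]. One shows that a value function is continuous at the origin, using either the Robinson–Ursescu theorem [Rob76, Urs75] or an interiority theorem for sets stable under convex series [Jam72]; see [BC09, Section 4] for an overview. A subgradient of the value function is then the multiplier $y^*$. The proof in [HS20] follows this pattern and afterwards invokes the sum rule to split $\partial(f+\langle y^*,S(\cdot)\rangle)$. The simplified derivation by infimal convolution in [BHN21] is finite-dimensional.

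Two observations shorten the argument.

- **One separation suffices.** We write the problem as a linear one on the product of the three epigraphs. By adding two elements of a cone, (CQ) shows that the linear constraint is regular. A single separating functional then gives all three subgradients in (1).
- **The linear open mapping theorem suffices.** The required interior point comes from applying it to the summation operator on an $\ell^1$-space. This takes a few lines and replaces the convex interiority theorems above.

Both observations have precursors. Products of epigraphs are used in the geometric calculus of [MNRT17], where they are fed into a normal cone intersection rule. Perturbing the argument of $f$ together with the value of $S$ occurs in [Bot10] and underlies the qualification in [HS20, Theorem 16]. The closest work to the second observation is that of de Jeu and Messerschmidt [dJM14, Proposition 3.1]. They derive an open mapping theorem for cones from the linear one by renorming the target space with a symmetrized image of the unit ball and proving that the new norm is complete. We use the same symmetrization, but $\ell^1$ makes the renorming and the completeness proof unnecessary. The summation operator itself is the familiar one that exhibits a Banach space as a quotient of an $\ell^1$-space.

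Section 2 fixes notation and states the textbook results we use. Section 3 treats the closedness of the $K$-epigraph, and Section 4 a multiplier rule for linear constraints. In Section 5 we prove (1) and apply it to generalized equations, recovering also [HS20, Theorems 4 and 9].

## 2 Notation and preliminaries

All spaces are real. For a Banach space $X$, we write $X^*$ for its dual and $\mathbb B_X$ for its closed unit ball. For $M\subseteq X$ put $\operatorname{cone}(M):=\bigcup_{t>0}tM$. If $M$ is convex and contains $0$, this set is closed under addition. The relation $0\in\operatorname{core}(M)$ means that for each $x\in X$ we have $tx\in M$ whenever $|t|$ is small. It implies $\operatorname{cone}(M)=X$.

For $f:X\to\mathbb R\cup\{+\infty\}$ let $\operatorname{dom}(f):=\{x:f(x)<\infty\}$ and $\operatorname{epi}(f):=\{(x,\alpha)\in X\times\mathbb R:f(x)\le\alpha\}$. At $x\in\operatorname{dom}(f)$ the subdifferential is

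$$\partial f(x):=\{x^*\in X^*: f(x')\ge f(x)+\langle x^*,x'-x\rangle\text{ for all }x'\in X\}.$$

The normal cone of a convex set $G\subseteq X$ at $x\in G$ is $N_G(x):=\{x^*:\langle x^*,x'-x\rangle\le0\text{ for all }x'\in G\}$.

For a set $A$, the Banach space of absolutely summable real families $(\lambda_a)_{a\in A}$ is denoted by $\ell^1(A)$. Each such family has countable support.

We use the boundedness of weakly convergent sequences and the following two theorems (see [Rud91, Chapters 2 and 3]).

**(OM)** A bounded linear surjection between Banach spaces maps the closed unit ball onto a neighborhood of $0$.

**(HB)** Let $E$ be a convex subset of a normed space with non-empty interior, and let $z\notin E$. Then some continuous linear functional $\ell$ satisfies $\ell\ge\ell(z)$ on $E$ and $\ell>\ell(z)$ on $\operatorname{int}(E)$.

## 3 Epigraphs of vector-valued convex operators

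Let $U,Y$ be Banach spaces and $K\subseteq Y$ a non-empty, closed, convex cone. Write $y\le_K y'$ if $y'-y\in K$, and let $K^+:=\{y^*\in Y^*:\langle y^*,k\rangle\ge0\text{ for all }k\in K\}$. A functional $g$ on $Y$ is *$K$-isotone* if $y\le_Ky'$ implies $g(y)\le g(y')$.

An operator $S:U\to Y$ is *$K$-convex* if

$$S(tu_1+(1-t)u_0)\le_K tS(u_1)+(1-t)S(u_0)\qquad\text{for all }u_0,u_1\in U,\ t\in(0,1).$$

Equivalently, $\operatorname{epi}_K(S):=\{(v,y):S(v)\le_Ky\}$ is convex. Following [HS20], we set

$$D^*S(u)(y^*):=\partial\langle y^*,S(\cdot)\rangle(u)\qquad\text{for }y^*\in K^+,$$

and take the union when $y^*$ ranges over a set. The operator is *demi-continuous* if it maps norm convergent sequences $u_n\to u$ to weakly convergent sequences $S(u_n)\rightharpoonup S(u)$. It is *locally bounded* if it is bounded on a neighborhood of each point.

**Lemma 1.** *If $S:U\to Y$ is $K$-convex and either demi-continuous or locally bounded, then $\operatorname{epi}_K(S)$ is closed.*

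*Proof.* Let $(v_n,y_n)\to(v,y)$ with $S(v_n)\le_Ky_n$. Choose $t_n\in(0,1)$ tending to $0$ so slowly that $w_n:=v_n+(v-v_n)/t_n\to v$. Under either hypothesis, $(S(w_n))$ is bounded. Since $v=(1-t_n)v_n+t_nw_n$, we have

$$S(v)\le_K(1-t_n)y_n+t_nS(w_n).$$

The right-hand side tends to $y$ and $K$ is closed, so $S(v)\le_Ky$. □

## 4 A multiplier rule for linear constraints

The next statement is a multiplier rule of Robinson–Zowe–Kurcyusz type [Rob76, ZK79]. We derive it directly from (OM) and (HB).

**Proposition 2.** *Let $L:X\to P$ be a bounded linear operator between Banach spaces. Let $C\subseteq X$ be closed and convex, with $0\in C$ and $\operatorname{cone}(L(C))=P$. If $\varphi\in X^*$ and $m\in\mathbb R$ satisfy $\varphi\ge m$ on $C\cap\ker L$, then there is $p^*\in P^*$ with*

$$\langle\varphi,c\rangle\ge m+\langle p^*,Lc\rangle\qquad\text{for all }c\in C.$$

*Proof.* Put $B:=C\cap\mathbb B_X$.

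*Step 1: $L(B)$ is a neighborhood of $0$.* For $c\in C$ we have $tc\in B$ for all small $t>0$. Hence the bounded set $A:=L(B)\cap(-L(B))$ contains a positive multiple of every $p\in P$. The bounded linear operator

$$T:\ell^1(A)\to P,\qquad T\lambda:=\sum_{a\in A}\lambda_a\,a,$$

is therefore surjective. By (OM), it suffices to show that $T\lambda\in L(B)$ whenever $\|\lambda\|_1\le1$.

For each $a$ with $\lambda_a\ne0$, pick $b_a\in B$ with $Lb_a=\operatorname{sign}(\lambda_a)\,a$. The series $b:=\sum|\lambda_a|\,b_a$ converges absolutely. Its partial sums lie in $B$, because $B$ is convex and contains $0$. As $B$ is closed, $b\in B$, and $Lb=T\lambda$.

*Step 2: Separation.* The convex set

$$E:=\{(Lc,r):c\in C,\ r>\langle\varphi,c\rangle\}\subseteq P\times\mathbb R$$

does not contain $(0,m)$. It contains $L(B)\times(\|\varphi\|,\infty)$, so by Step 1 the point $(0,r_0)$ with $r_0:=\|\varphi\|+1$ is interior to $E$. By (HB) there is $(q^*,\gamma)\in P^*\times\mathbb R$ with

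$$\langle q^*,p\rangle+\gamma r\ge\gamma m\quad\text{for all }(p,r)\in E,\qquad\text{and}\qquad\gamma r_0>\gamma m.$$

Since $m\le\langle\varphi,0\rangle=0<r_0$, we get $\gamma>0$. Set $p^*:=-q^*/\gamma$, take $p=Lc$ and let $r$ decrease to $\langle\varphi,c\rangle$. □

## 5 The chain rule

We can now prove the main result.

**Theorem 3.** *Let $U,Y$ be Banach spaces and $K\subseteq Y$ a non-empty, closed, convex cone. Let $f:U\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semi-continuous, and let $g$ be $K$-isotone. Let $S:U\to Y$ be $K$-convex with $\operatorname{epi}_K(S)$ closed, which by Lemma 1 holds if $S$ is demi-continuous or locally bounded.*

*Then $f+g\circ S$ is convex. If (CQ) holds, then for every $u\in\operatorname{dom}(f)$ with $S(u)\in\operatorname{dom}(g)$,*

$$\partial(f+g\circ S)(u)=\partial f(u)+D^*S(u)\big(\partial g(S(u))\big).$$

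*Proof.* Convexity follows from

$$g\big(S(tu_1+(1-t)u_0)\big)\le g\big(tS(u_1)+(1-t)S(u_0)\big)\le tg(S(u_1))+(1-t)g(S(u_0)).$$

For the formula, replace $f$, $S$ and $g$ by $f(u+\cdot)-f(u)$, $S(u+\cdot)-S(u)$ and $g(S(u)+\cdot)-g(S(u))$. This preserves the hypotheses and both sides of the claim. We may thus assume $u=0$, $S(0)=0$ and $f(0)=g(0)=0$. The right-hand side is well defined: for $y^*\in\partial g(0)$ and $k\in K$ we have $\langle y^*,-k\rangle\le g(-k)\le0$, so $y^*\in K^+$.

*Step 1: The inclusion $\supseteq$.* If $x^*\in\partial f(0)$, $y^*\in\partial g(0)$ and $v^*\in D^*S(0)(y^*)$, then for all $v\in U$,

$$f(v)+g(S(v))\ge\langle x^*,v\rangle+\langle y^*,S(v)\rangle\ge\langle x^*+v^*,v\rangle.$$

*Step 2: The inclusion $\subseteq$.* Let $u^*\in\partial(f+g\circ S)(0)$. The set

$$C:=\operatorname{epi}(f)\times\operatorname{epi}_K(S)\times\operatorname{epi}(g)$$

is closed, convex and contains $0$. For $c=((x,\alpha),(v,w),(y,\beta))$ in the ambient product space, define

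$$Lc:=(x-v,\ y-w)\in U\times Y,\qquad\langle\varphi,c\rangle:=\alpha+\beta-\langle u^*,v\rangle.$$

If $c\in C$ and $Lc=0$, then $x=v$ and $S(v)\le_Kw=y$. Hence

$$\langle\varphi,c\rangle\ge f(v)+g(S(v))-\langle u^*,v\rangle\ge0.$$

Next consider $Z:=\operatorname{cone}(L(C))$. The choices $x=v\in\operatorname{dom}(f)$, $w=S(v)$, $y\in\operatorname{dom}(g)$, together with (CQ), give $\{0\}\times Y\subseteq Z$. The choices $x=0$, $w=S(v)$, $y=0$ give $(-v,-S(v))\in Z$ for every $v\in U$. Since $Z$ is closed under addition, $Z=U\times Y$.

Proposition 2 with $m=0$ now yields $(x^*,y^*)\in U^*\times Y^*$ such that

$$f(x)+g(y)-\langle u^*,v\rangle\ge\langle x^*,x-v\rangle+\langle y^*,y-S(v)\rangle \tag{2}$$

for all $x,v\in U$ and $y\in Y$. Setting two of these three variables to zero, in turn, gives

$$f(x)\ge\langle x^*,x\rangle,\qquad g(y)\ge\langle y^*,y\rangle,\qquad\langle y^*,S(v)\rangle\ge\langle u^*-x^*,v\rangle.$$

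That is, $x^*\in\partial f(0)$, $y^*\in\partial g(0)$ and $u^*-x^*\in D^*S(0)(y^*)$. □

**Remark 4.** For demi-continuous $S$, Theorem 3 gives [HS20, Theorem 18]. The qualification in [HS20, Theorem 16] is

$$0\in\operatorname{core}\big(\operatorname{dom}(f)\times\operatorname{dom}(g)-\operatorname{gph}(S)\big).$$

Testing it in the directions $(0,z)$ gives (CQ). So that theorem follows too, as does its case $f=0$, which is [HS20, Lemma 15].

The two qualifications are in fact equivalent. Indeed, (CQ) provides a point $u$ at which to normalize as above. Since $\operatorname{dom}(g)-K=\operatorname{dom}(g)$, the set in the last display is the convex set $L(C)$. It contains $0$, and Step 2 shows that it generates $U\times Y$ as a cone.

**Remark 5.** The Baire category argument enters the proof of Proposition 2 only through (OM). Some input of this kind is to be expected. For $K=\{0\}$, $f=0$, $g$ the indicator of $\{0\}$ and $S$ a bounded linear surjection, Theorem 3 states that $(\ker S)^\perp=S^*(Y^*)$. This is the surjective case of the closed range theorem.

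A reader who prefers to start from Baire's theorem can replace the use of $T$ by the classical iteration. The closure of $A$ is convex and symmetric, and its integer multiples cover $P$, so it contains a ball $\delta\mathbb B_P$. Given $\|p\|\le\delta/2$, choose $b_1,b_2,\ldots\in B$ successively with $\|p-\sum_{j\le k}2^{-j}Lb_j\|\le2^{-k-1}\delta$. Then $p=L(\sum_j2^{-j}b_j)\in L(B)$. Nothing else in the proof changes.

### 5.1 Application to generalized equations

Let $W$ be a Banach space with a non-empty, closed, convex cone $K_W$. A set-valued operator $F:Y\rightrightarrows W$ is *$K_W$-concave* if

$$tF(y_1)+(1-t)F(y_0)\subseteq F(ty_1+(1-t)y_0)-K_W\qquad\text{for all }y_0,y_1\in Y,\ t\in(0,1).$$

In that case the set $G:=\{(y,w):w\in F(y)-K_W\}$ is convex. The convexity criterion and the inversion formula of [HS20, Theorems 4 and 9] both follow from one comparison of $G$ with the graph of the solution operator.

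**Theorem 6.** *Let $F$ be $K_W$-concave. Assume that for each $w\in W$ the inclusion $w\in F(y)$ has exactly one solution $y=S(w)$, and that $w\le_{K_W}w'$ implies $S(w)\le_KS(w')$. Then $S$ is $K$-convex, and for $y^*\in K^+$,*

$$w^*\in D^*S(w)(y^*)\iff(-y^*,w^*)\in N_G(S(w),w).$$

*Proof.* If $(y,w)\in G$, then $y=S(w+k)$ for some $k\in K_W$. Hence

$$(S(w),w)\in G\ \text{ for all }w,\qquad\text{and}\qquad(y,w)\in G\ \Longrightarrow\ S(w)\le_Ky. \tag{3}$$

Applying the implication to a convex combination of $(S(w_0),w_0)$ and $(S(w_1),w_1)$ proves $K$-convexity. For $y^*\in K^+$, (3) also gives

$$\sup_{(y',w')\in G}\big(\langle w^*,w'\rangle-\langle y^*,y'\rangle\big)=\sup_{w'\in W}\big(\langle w^*,w'\rangle-\langle y^*,S(w')\rangle\big).$$

Each side of the asserted equivalence says that this common value equals $\langle w^*,w\rangle-\langle y^*,S(w)\rangle$. □

**Corollary 7.** *In the setting of Theorem 6, let $S$ be demi-continuous or locally bounded. Let $f$ and $g$ be as in Theorem 3 with $U=W$, and assume (CQ). A point $w$ with $f(w)+g(S(w))<\infty$ minimizes $f+g\circ S$ if and only if there are $w^*\in W^*$ and $y^*\in Y^*$ with*

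$$-w^*\in\partial f(w),\qquad y^*\in\partial g(S(w)),\qquad(-y^*,w^*)\in N_G(S(w),w).$$

*Proof.* Minimality means $0\in\partial(f+g\circ S)(w)$. Apply Theorems 3 and 6. □

## 6 Conclusion

Under (CQ), both chain rules of [HS20] come from the single inequality (2), obtained by one separation. The interior point that this separation needs is supplied by the linear open mapping theorem on an $\ell^1$-space. Demi-continuity and local boundedness serve only to make the $K$-epigraph closed.
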